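\documentclass[preprint]{elsarticle}
\usepackage{geometry,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\op}{{\rm op}}
\newcommand{\T}{^{\rm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bA}{{\bf A}}\newcommand{\bB}{{\bf B}}\newcommand{\bC}{{\bf C}}
\newcommand{\bD}{{\bf D}}\newcommand{\bE}{{\bf E}}\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}\newcommand{\bL}{{\bf L}}\newcommand{\bQ}{{\bf Q}}
\newcommand{\bU}{{\bf U}}\newcommand{\bW}{{\bf W}}\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}\newcommand{\bZ}{{\bf Z}}
\newcommand{\bu}{{\bf u}}\newcommand{\by}{{\bf y}}\newcommand{\bz}{{\bf z}}
\newcommand{\bs}{{\bf s}}\newcommand{\bt}{{\bf t}}\newcommand{\be}{{\bf e}}
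\newcommand{\bmu}{{\bm\mu}}\newcommand{\bnu}{{\bm\nu}}\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bSig}{{\bm\Sigma}}\newcommand{\bTheta}{{\bm\Theta}}
\newcommand{\bPi}{{\bm\Pi}}\newcommand{\bGam}{{\bm\Gamma}}
\newcommand{\Md}{{\bf M}^{\bm\delta}}
\newenvironment{prf}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\begin{document}
\begin{frontmatter}

\title{Estimating the mean of the left Gram matrix at the minimax rate
without cluster labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $N$ clustered objects with $P$ features each, Rahman, Johnson and Subba Rao
showed that a rearrangement of the left Gram matrix, built from the true cluster
labels, estimates its mean with squared error $O(N^2/P)$ when the features are
weakly dependent. We describe two estimators that use neither the labels nor the
number of clusters. Suppose that $P\ge N$, the covariance matrices have bounded
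eigenvalues and the cluster means have length at most $R$. For fixed cluster
proportions, the first estimator has error $O(N/P+N^2R^2/P^2)$, a gain of up to a
factor $N$. Its guarantee for the inner products of the means requires only two
moments, permits any dependence among the features, and has no logarithmic factor.
The second estimator allows any number of clusters. When $P\ge N^{1+\epsilon}$, it
has the same bound with $N/P$ replaced by $N^2/(n_{\min}P)$, where $n_{\min}$ is the
smallest cluster size. Matching lower bounds, which hold already for Gaussian data,
give the minimax rate for every $R$, both for fixed proportions and for means of
given leverage.
\end{abstract}

\begin{keyword}
Clustering \sep Gram Matrix \sep Heavy Tails \sep Minimax Rate \sep
Semidefinite Programming
\end{keyword}
\end{frontmatter}

\section{Introduction}

When features far outnumber objects, it is natural to cluster the objects through
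their inner products. Rahman, Johnson and Subba Rao \cite{RJS} supported this
approach with a mean squared error bound for a modified Gram matrix. Like the
consistency results in \cite{Terada,SG}, their bound needs only moment conditions.
However, it treats each entry separately, so the accuracy of an entry does not
improve as objects are added.

Methods that benefit from additional objects have mostly been analyzed under stronger
assumptions. Optimal separation conditions are known for Gaussian and sub-Gaussian
mixtures \cite{GV,Ndaoud,AFW,CY,Sharp}. Spectral analyses of the Gram matrix with its
diagonal deleted cover independent or block independent features under tail
conditions \cite{Cai,HG}, and the distance correction of \cite{LKL} is analyzed for
sub-Gaussian noise. Bounded covariance suffices in \cite{DKLP}, but there the sample
size must exceed the dimension.

In this article we find the best possible accuracy for the estimation problem of
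\cite{RJS} while keeping to moment conditions. We show that heavy tails and
dependence among the features do not change the order of the minimax risk, however
large $P$ is. To our knowledge, neither this rate nor an estimator attaining it was
previously available under such conditions.

\section{Notation and framework}

We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the
spectral norm and $\|\cdot\|_1$ for the sum of absolute entries, and we set
$\langle\bA,\bZ\rangle=\tr(\bA\T\bZ)$. The letters $c,C$ denote positive absolute
constants that may change from line to line.

Object $i$ has a label $\delta_i\in\{1,\dots,K_0\}$. We condition on the labels
throughout, discard empty clusters, and assume that the smallest cluster has size
$n_{\min}\ge2$. The rows of the $N\times P$ matrix $\bX$ are
\[
{\bf f}_i=\bu_i+\by_i,\qquad \bu_i=\bmu_{\delta_i},
\]
where the $\by_i$ are independent with mean zero and covariance $\bSig_{\delta_i}$.
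In matrix form, $\bX=\bU+\bY$. As in the theory of \cite{RJS}, the effect of
standardizing the columns is not modeled. Define
\[
v^2=\max_{a,b}\bmu_a\T\bSig_b\bmu_a,\quad
\lambda=\max_a\|\bSig_a\|_\op,\quad
\phi=\max_a\|\bSig_a\|_2,\quad
\kappa^2=\max_i\Var(\|\by_i\|_2^2).
\]
We allow $\kappa=\infty$. The \emph{leverage} of the means is the largest diagonal
entry of the orthogonal projection onto the column space of $\bU$. This space is
contained in the span of the cluster indicators, so the leverage is at most
$1/n_{\min}$.

The bound in \cite{RJS} uses $\tau_P^2=\max_a\|\bSig_a\|_1$, the analogous quantity
$\kappa_P^2$ for the vectors $(y_{i,1}^2,\dots,y_{i,P}^2)$, and bounds $\mu_{\sup}$
and $\sigma_{\sup}$ on the means and standard deviations of single features. These
dominate our parameters:
\begin{equation}\label{eq:compare}
v\le\mu_{\sup}\tau_P,\qquad \lambda\le\phi\le\sigma_{\sup}\tau_P,\qquad
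\kappa\le\kappa_P .
\end{equation}

\section{The estimation algorithms}

\subsection{The left Gram matrix and its mean}

Let $\bH=\bX\bX\T$ and $\bB=\bU\bU\T$. The matrix of transformed cluster means in
\cite{RJS} is the $N\times(N+1)$ matrix
\[
\bTheta=P^{-1}\big(\bB,\ (\Ex H_{ii})_{i\le N}\big).
\]
It is estimated there by a matrix $\Md$, obtained from $\bH/P$ by moving the diagonal
to the last column and filling its place with averages over the true clusters. For
$i\ne j$ we have $\Ex H_{ij}=B_{ij}$ and
\begin{equation}\label{eq:var}
\Var(H_{ij})=\bu_i\T\bSig_{\delta_j}\bu_i+\bu_j\T\bSig_{\delta_i}\bu_j
+\tr(\bSig_{\delta_i}\bSig_{\delta_j})\le 2v^2+\phi^2 .
\end{equation}
Given an estimator $\wh\bB$, we keep the last column of $\Md$ and put
$\wh\bTheta=P^{-1}(\wh\bB,(H_{ii})_{i\le N})$. Since
$H_{ii}=\|\bu_i\|_2^2+2\bu_i\T\by_i+\|\by_i\|_2^2$,
\begin{equation}\label{eq:reduce}
P^2\,\Ex\|\wh\bTheta-\bTheta\|_2^2\le\Ex\|\wh\bB-\bB\|_2^2+N(\kappa+2v)^2 .
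\end{equation}
It therefore remains to estimate $\bB$.

\subsection{A transformation that does not use the labels}\label{sec:nn}

For $i\ne k$, let $d_{ik}^2=\sum_{l\ne i,k}(H_{il}-H_{kl})^2$, and let $k(i)$
minimize $d_{ik}$ over $k\ne i$. Define $\wt\bH$ by replacing each $H_{ii}$ with
$H_{i,k(i)}$. For a set $S$ of objects, $\wt\bH_S$ denotes the same construction
applied to the objects in $S$ alone. The idea of correcting the diagonal with near
neighbors comes from \cite{PECOK,Royer}; see also \cite{LKL}.

\subsection{An estimator for fixed cluster proportions}

The first algorithm approximates $\bu_i$ and $\bu_j$ by weighted averages $\bnu$ and
$\bnu'$ of the means of the other objects. It then uses the identity
\begin{equation}\label{eq:identity}
\bu_i\T\bnu'+\bu_j\T\bnu-\bnu\T\bnu'=\bu_i\T\bu_j-(\bu_i-\bnu)\T(\bu_j-\bnu').
\end{equation}
Each term on the left can be estimated by averaging many entries of $\bH$, and the
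remainder on the right is of second order.

\medskip
\noindent{\bf Algorithm 1.} \emph{Input:} $\bH$ and an integer $n_0\ge4$.
Put $m=n_0-2$. For each pair $i\le j$, let $S=\{1,\dots,N\}\setminus\{i,j\}$ and do
the following.
\begin{enumerate}
\item Maximize $\langle\wt\bH_S,\bZ\rangle$ over positive semidefinite $S\times S$
matrices $\bZ$ with row sums $1$ and entries in $[0,1/m]$. Put
$\bC=\bZ\wt\bH_S\bZ$.
\item For $t\in\{i,j\}$ and $k\in S$, put $a_t(k)=\sum_{l\in S}Z_{kl}H_{lt}$. Let
$k_t$ maximize $2a_t(k)-C_{kk}$.
\item Return $\wh B_{ij}=\wh B_{ji}=a_i(k_j)+a_j(k_i)-C_{k_ik_j}$.
\end{enumerate}

Step 1 is a variant of the relaxation of $K$-means in \cite{PW}, and we analyze it
with Grothendieck's inequality, following \cite{GuV}. Step 3 is a first order bias
correction on held out data, a familiar device for quadratic functionals \cite{BR}.

\subsection{An estimator for many clusters}

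\noindent{\bf Algorithm 2.} \emph{Input:} $\bH$ and $\rho\in(0,1]$.
\begin{enumerate}
\item Let $\wh\bZ$ maximize $\tr(\bZ\wt\bH^2)$ over
$\mathcal Z_\rho=\{\bZ:\ 0\preceq\bZ\preceq\bI,\ \max_kZ_{kk}\le\rho\}$.
\item Return $\wh\bB=\wh\bZ\wt\bH$.
\end{enumerate}

This is the convex form of principal component analysis \cite{Vu}, with a bound on
each diagonal entry in place of the bound on the trace. The constraint keeps
$\wh\bZ$ from concentrating on a few large entries of the noise. Related constraints
are used for adversarial robustness in \cite{ACCV}.

\subsection{Implementation details}

Algorithm 1 solves $N(N+1)/2$ semidefinite programs of order less than $N$, and
Algorithm 2 solves one of order $N$. Only the computation of $\bH$ involves $P$. Ties
are broken by the smallest index or the smallest Frobenius norm. Neither algorithm
uses $K_0$ or any parameter of the noise. A lower bound on $n_{\min}$ is enough to
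run both.

\section{Convergence of the \boldmath$\wh\Theta$ matrix}

Lemma 4.1 of \cite{RJS} bounds $\Ex\|\Md-\bTheta\|_2^2$ by a quantity of order
\begin{equation}\label{eq:old}
P^{-2}\big\{N^2\mu_{\sup}^2\tau_P^2+N^2\sigma_{\sup}^2\tau_P^2+N\kappa_P^2\big\}.
\end{equation}

\begin{theorem}\label{thm:one}
Let $4\le n_0\le n_{\min}$ and $\beta=N/n_0$. For all $i,j$, the output of
Algorithm~1 satisfies
\begin{equation}\label{eq:entry}
\Ex(\wh B_{ij}-B_{ij})^2\le C\beta^4\Big(v^2+\lambda^2+\frac{\phi^2}{N}\Big).
\end{equation}
Consequently,
\[
\Ex\|\wh\bTheta-\bTheta\|_2^2\le
P^{-2}\big[C\beta^4\{N^2(v^2+\lambda^2)+N\phi^2\}+2N\kappa^2\big].
\]
\end{theorem}

Inequality \eqref{eq:entry} uses only two moments and holds for all $N$ and $P$. By
\eqref{eq:compare}, for bounded $\beta$ the theorem reduces the middle term of
\eqref{eq:old} to $N\sigma_{\sup}^2\tau_P^2+N^2\lambda^2$, and it does not increase
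the order of the other terms. In \cite{RJS} the labels have probabilities $w_a$. For
independent labels and $w=\min_aw_a$, Chernoff's bound gives $n_{\min}\ge Nw/2$
outside an event of probability $K_0e^{-Nw/8}$. Thus fixed weights correspond to
bounded $\beta$.

The next result allows small clusters. Put
\[
\ell=\frac{\log(1+P)}{\log(1+P/N)},\qquad
\alpha_\rho^2=\min_{\bZ\in\mathcal Z_\rho}\tr\{(\bI-\bZ)\bB^2\}.
\]
We have $\ell\le1+1/\epsilon$ if $P\ge N^{1+\epsilon}$, and $\ell\le1+\log_2N$ if
$P\ge N$.

\begin{theorem}\label{thm:two}
The output of Algorithm~2 satisfies
\[
\Ex\|\wh\bB-\bB\|_2^2\le2\alpha_\rho^2+
CN^2\Big[v^2+\min\big\{\phi^2,\ \rho\,\ell\,\lambda(P\lambda+\sqrt N\kappa)\big\}\Big].
\]
If the leverage is at most $\rho$, and in particular if $\rho\ge1/n_{\min}$, then
$\alpha_\rho=0$. In all cases $\alpha_\rho^2\le N\max_a\|\bmu_a\|_2^4/\rho$.
\end{theorem}

By \eqref{eq:compare} and \eqref{eq:reduce}, Algorithm 2 with $\rho\ge1/n_{\min}$
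always achieves \eqref{eq:old} up to an absolute constant, without the labels.

To see the size of the gain, suppose that $P\ge N$, $\lambda=O(1)$,
$\kappa=O(\sqrt P)$ and $\|\bmu_a\|_2\le R$. Independent features with bounded fourth
moments meet these conditions on the noise. The mean squared errors for $\bTheta$ are
then bounded as follows.
\begin{center}
\begin{tabular}{llc}
\hline
Estimator & Requirement & Order of the bound\\ \hline
$\Md$ of \cite{RJS} & true labels & $N^2/P+N^2R^2/P^2$\\
Algorithm 1 & $\beta=O(1)$ & $N/P+N^2R^2/P^2$\\
Algorithm 2, $\rho\asymp1/n_{\min}$ & $P\ge N^{1+\epsilon}$ &
$N^2/(n_{\min}P)+N^2R^2/P^2$\\ \hline
\end{tabular}
\end{center}
The term $N^2/P$ is a property of $\Md$ itself: if all $\bSig_a=\bI$, then
\eqref{eq:var} gives $\Ex\|\Md-\bTheta\|_2^2\ge N(N-1)/P$ whatever the means.

We now show that both theorems are optimal. In the following two classes $K_0$ is
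unrestricted, and $R,\lambda,\phi,\rho>0$ serve as upper bounds.
\begin{itemize}
\item $\mathcal P_1$ contains all models with $\|\bmu_a\|_2\le R$,
$\|\bSig_a\|_\op\le\lambda$, $\|\bSig_a\|_2\le\phi$ and $n_{\min}\ge N/\beta$.
\item $\mathcal P_2$ contains all models with $\|\bmu_a\|_2\le R$,
$\|\bSig_a\|_\op\le\lambda$, $\kappa\le2P\lambda/\sqrt N$ and leverage at most $\rho$.
\end{itemize}
Let $\mathcal R(\mathcal P)=\inf\sup_{\mathcal P}\Ex\|\wh\bB-\bB\|_2^2$, where the
infimum is over all estimators based on the whole matrix $\bX$.

\begin{theorem}\label{thm:three}
Let $N\ge16$.
\begin{enumerate}
\item[(a)] If $4\le\beta\le N/4$ and $\lambda\le\phi\le\lambda\sqrt P$, then
$c\psi_1\le\mathcal R(\mathcal P_1)\le C\beta^4\psi_1$, where
\[
\psi_1=N^2\min\{R^4,\ R^2\lambda+\phi^2/N\}.
\]
\item[(b)] If $P\ge N$ and $4/N\le\rho\le1$, then
$c\psi_2\le\mathcal R(\mathcal P_2)\le C\ell\,\psi_2$, where
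\[
\psi_2=N^2\min\big\{R^4,\ R^2\lambda\sqrt{P/N},\ R^2\lambda+\rho P\lambda^2\big\}.
\]
\end{enumerate}
Both lower bounds hold when the noise is restricted to be Gaussian.
\end{theorem}

The appendices contain the proofs of the three theorems.

Part (a) carries over to $\bTheta$. Suppose that $R^2\ge\phi/\sqrt N$, and add to
$\mathcal P_1$ the condition $\kappa\le2\phi$, which Gaussian noise satisfies. The
last term of \eqref{eq:reduce} is then at most $C\psi_1$, so for bounded $\beta$ the
minimax risk for $\bTheta$ has order $\psi_1/P^2$.

The gain in the table disappears when $R^2$ is of order $P$. By
Theorem~\ref{thm:three}, no estimator can avoid this. The example at the end of
\ref{app:lower} shows that it remains true for two widely separated clusters with
weakly dependent features.

\section{Application to clustering}

Let $\Delta=\min_{a\ne b}\|\bmu_a-\bmu_b\|_2>0$. For this section only, $K_0$ is
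known.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:one}, partition the rows of $\wh\bB$ by any
$K_0$-means algorithm whose objective is within a factor $c_0\ge1$ of the optimum.
The expected proportion of misclustered objects is at most
\[
Cc_0\beta^6\,\frac{v^2+\lambda^2+\phi^2/N}{\Delta^4}.
\]
\end{corollary}

If $\beta$ and $\max_a\|\bmu_a\|_2/\Delta$ are bounded, this proportion tends to zero
as soon as
\[
\Delta^2\gg\lambda+\phi/\sqrt N .
\]
This is the separation found in \cite{GV} for linear transformations of independent
sub-Gaussian variables, and it is necessary for two spherical Gaussian clusters
\cite{Ndaoud}. Those papers obtain exponentially small error rates. The corollary
gives a polynomial rate, but it needs only two moments. For comparison, the condition
on the means in \cite{SG}, where $N$ is fixed and the features are weakly dependent,
is $\Delta^2\gg\sqrt P$.

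\section{Discussion}

The error of the Gram matrix has a part that is linear in the noise and a part that
is quadratic. In the worst case the linear part cannot be reduced without the labels.
The quadratic part, which dominates for weak signals in high dimension, can be reduced
by the cluster size, and heavy tails and dependence do not prevent this.

Several questions remain. We do not claim that the power $\beta^4$ is sharp, and we
do not know whether the factor $\ell$ is needed when $P$ is close to $N$.
Theorem~\ref{thm:three}(b) is sharp in the leverage, but it does not determine the
dependence on a growing $K_0$. Finally, our results are theoretical, and the
algorithms have not been tested on data.

\appendix

\section{Bounds on the noise}

With $\bs$ ranging over vectors of signs, let
$\|\bA\|_{\infty\to q}=\max_\bs\|\bA\bs\|_q$ for $q=1,2$. Grothendieck's inequality
(see \cite{GuV}), whose constant is less than $2$, implies that every positive
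semidefinite $\bZ$ with diagonal entries at most $\rho$ satisfies
\begin{equation}\label{eq:groth}
|\langle\bA,\bZ\rangle|\le2\rho\|\bA\|_{\infty\to1},\qquad
\langle\bW\T\bW,\bZ\rangle\le2\rho\|\bW\|_{\infty\to2}^2 .
\end{equation}
The second inequality is the first with $\bA=\bW\T\bW$. For a random variable $V$ we
write $\rms V=(\Ex V^2)^{1/2}$.

Decompose the error of $\wt\bH$ as
\[
\bE=\wt\bH-\bB=\bL+\bQ+\bD .
\]
Here $\bL$ and $\bQ$ are $\bU\bY\T+\bY\bU\T$ and $\bY\bY\T$ with their diagonals set
to zero, and $\bD$ is diagonal.

\begin{lemma}\label{lem:frob}
$\rms\|\bL\|_2\le\sqrt2Nv$, $\ \rms\|\bQ\|_2\le N\phi$, and
$\|\bD\|_2\le5\|\bL+\bQ\|_2$.
\end{lemma}

\begin{prf}
The first two bounds follow entry by entry, as in \eqref{eq:var}. Let $r_i$ be the
length of row $i$ of $\bL+\bQ$. Since $n_{\min}\ge2$, there is a permutation $\pi$
without fixed points that maps each cluster to itself. Fix $i$ and put $j=\pi(i)$,
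$k=k(i)$. Rows $i$ and $j$ of $\bB$ agree, so $d_{ij}\le r_i+r_j$ and
$B_{ii}=B_{ij}$. If $k=j$, then $|D_{ii}|\le r_i$. Otherwise,
\[
|D_{ii}|\le|H_{ik}-H_{jk}|+|H_{kj}-H_{ij}|+|H_{ij}-B_{ij}|
\le d_{ij}+d_{ik}+r_i .
\]
Because $d_{ik}\le d_{ij}$, we have $|D_{ii}|\le3r_i+2r_{\pi(i)}$ in both cases. The
claim follows since $\pi$ is a bijection.
\end{prf}

\begin{lemma}\label{lem:sym}
Let $\bz_k$ be finitely many independent centered random vectors with finite second
moments, let $\epsilon_k$ be independent random signs, and let $\mathcal T$ be a
compact set. Then
\begin{equation}\label{eq:sym}
\rms\sup_{\bt\in\mathcal T}\sum_k|\bt\T\bz_k|\le
\sum_k\sup_{\bt\in\mathcal T}\rms(\bt\T\bz_k)
+4\rms\sup_{\bt\in\mathcal T}\Big|\sum_k\epsilon_k\bt\T\bz_k\Big| .
\end{equation}
In particular,
\begin{equation}\label{eq:ball}
\rms\max_\bs\Big\|\sum_ks_k\bz_k\Big\|_2\le
\sum_k\|\Var(\bz_k)\|_\op^{1/2}+4\Big(\sum_k\Ex\|\bz_k\|_2^2\Big)^{1/2}.
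\end{equation}
\end{lemma}

\begin{prf}
Add and subtract $\sum_k\Ex|\bt\T\bz_k|$, which is at most the first term on the right
of \eqref{eq:sym}. By symmetrization with an independent copy, the $\rms$ of the
supremum of the centered sum is at most
$2\rms\sup_\bt\big|\sum_k\epsilon_k|\bt\T\bz_k|\big|$. The contraction principle
\cite[Theorem 4.12]{LT} states that
\[
\Ex F\Big(\tfrac12\sup_{x}\Big|\sum_k\epsilon_kg(x_k)\Big|\Big)\le
\Ex F\Big(\sup_{x}\Big|\sum_k\epsilon_kx_k\Big|\Big)
\]
when $x$ ranges over a bounded set, $F$ is convex and increasing, and $g$ is
$1$-Lipschitz with $g(0)=0$. Taking $F(x)=x^2$ and $g(x)=|x|$, conditionally on the
$\bz_k$, proves \eqref{eq:sym}. When $\mathcal T$ is the unit ball, \eqref{eq:sym}
becomes \eqref{eq:ball}.
\end{prf}

Applying \eqref{eq:ball} to $\bz_k=\bSig_a^{1/2}\by_k$ shows that, for every cluster
$a$ and every fixed set $J$ of rows,
\begin{equation}\label{eq:signed}
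\rms\|\bSig_a^{1/2}\bY_J\T\|_{\infty\to2}\le N\lambda+4\sqrt N\phi .
\end{equation}

\begin{lemma}\label{lem:Q}
We have
\[
\rms\|\bQ\|_{\infty\to1}\le4N^2\lambda+32N^{3/2}\phi,\qquad
\rms\|\bQ\|_{\infty\to2}\le20N\big(\lambda\,\Ex\|\bY\|_\op^2\big)^{1/2}.
\]
\end{lemma}

\begin{prf}
Let $I$ be a uniformly random set of objects and $J$ its complement. A given
off-diagonal position lies in $I\times J$ with probability $1/4$. Hence $\bQ$ is four
times the average over $I$ of the block $\bY_I\bY_J\T$, padded with zeros. By the
triangle inequality, it suffices to bound this block for fixed $I$ and multiply by
four.

For the first norm, condition on $\bY_J$ and apply \eqref{eq:sym} to
$(\by_i)_{i\in I}$ with $\mathcal T=\{\bY_J\T\bs\}$. Then take the $\rms$ over
$\bY_J$. Using \eqref{eq:signed},
\begin{align*}
\rms\|\bY_I\bY_J\T\|_{\infty\to1}
&\le\sum_{i\in I}\rms\|\bSig_{\delta_i}^{1/2}\bY_J\T\|_{\infty\to2}
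+4\sum_{j\in J}\rms\Big(\sum_{i\in I}\epsilon_i\by_i\T\by_j\Big)\\
&\le N(N\lambda+4\sqrt N\phi)+4N\sqrt N\phi .
\end{align*}
For the second norm, condition on $\bY_I$ and apply \eqref{eq:ball} to
$\bz_j=\bY_I\by_j$, $j\in J$. The conditional covariances have spectral norm at most
$\lambda\|\bY_I\|_\op^2$, so
\[
\rms\|\bY_I\bY_J\T\|_{\infty\to2}\le N\big(\lambda\,\Ex\|\bY\|_\op^2\big)^{1/2}+4N\phi .
\]
Finally,
\begin{equation}\label{eq:phi}
\phi^2\le\lambda\max_a\tr\bSig_a\le\lambda\,\Ex\|\bY\|_\op^2 ,
\end{equation}
which completes the proof.
\end{prf}

\begin{lemma}\label{lem:Y}
$\Ex\|\bY\|_\op^2\le C\ell\,(P\lambda+\sqrt N\kappa)$.
\end{lemma}

\begin{prf}
Put $A=P\lambda+\sqrt N\kappa$, which we may assume to be positive and finite. Split
$\bY\T\bY=\sum_i\by_i\by_i\T$ according to whether $\|\by_i\|_2^2>2A$. Let
$V_i=\|\by_i\|_2^2-\tr\bSig_{\delta_i}$. If $\|\by_i\|_2^2>2A$, then
$V_i\ge\|\by_i\|_2^2/2>A$, and so $\|\by_i\|_2^2\le2V_i^2/A$. These terms therefore
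have expected total trace at most $2N\kappa^2/A\le2A$.

For the other terms we use the matrix Chernoff bound \cite[Theorem 5.1.1]{Tropp}. For
independent positive semidefinite $P\times P$ matrices $\bA_i$ with
$\|\bA_i\|_\op\le L$, and any $\theta>0$, it states that
\[
\Ex\Big\|\sum_i\bA_i\Big\|_\op\le
\theta^{-1}\Big\{(e^\theta-1)\Big\|\sum_i\Ex\bA_i\Big\|_\op+L\log P\Big\}.
\]
Here $L=2A$ and $\|\sum_i\Ex\bA_i\|_\op\le N\lambda$. With $\theta=\log(1+P/N)$, the
right side is at most $(P\lambda+2A\log P)/\theta\le C\ell A$. Since $\ell\ge1$, the
lemma follows.
\end{prf}

\section{Proofs of Theorem \ref{thm:one} and Corollary \ref{cor}}

\noindent{\bf Proof of Theorem \ref{thm:one}:}
Fix $i\le j$ and use the notation of Algorithm 1. Every cluster has at least $m\ge2$
members in $S$, and $N/m\le2\beta$. Let $\bB_S$ be the restriction of $\bB$ to
$S\times S$. For $t\in\{i,j\}$ and $k\in S$, define
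\begin{gather*}
\bE_S=\wt\bH_S-\bB_S,\qquad \bxi_t=(H_{lt}-B_{lt})_{l\in S},\qquad
\bnu_k=\sum_{l\in S}Z_{kl}\bu_l,\\
\varepsilon=m^{-2}\|\bE_S\|_{\infty\to1},\qquad
\zeta_t=\max_{k\in S}|(\bZ\bxi_t)_k| .
\end{gather*}
The entries of $\bZ$ lie in $[0,1/m]$, so
\begin{equation}\label{eq:scores}
|C_{kl}-\bnu_k\T\bnu_l|\le\varepsilon,\qquad |a_t(k)-\bu_t\T\bnu_k|\le\zeta_t .
\end{equation}

We first show that each cluster mean is close to some $\bnu_k$. Let $\bPi$ be the
matrix that averages within the true clusters in $S$. It is feasible in Step 1, and
$\langle\bB_S,\bPi\rangle=\tr\bB_S$. By Jensen's inequality, the optimality of $\bZ$
and \eqref{eq:groth},
\[
\sum_{k\in S}\|\bu_k-\bnu_k\|_2^2\le\sum_{k,l\in S}Z_{kl}\|\bu_k-\bu_l\|_2^2
=2\langle\bB_S,\bPi-\bZ\rangle\le2\langle\bE_S,\bZ-\bPi\rangle\le8m\varepsilon .
\]
Hence each cluster $a$ has a member $k\in S$ with
$\|\bmu_a-\bnu_k\|_2^2\le8\varepsilon$.

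By \eqref{eq:scores}, the score $2a_t(k)-C_{kk}$ differs from
$\|\bu_t\|_2^2-\|\bu_t-\bnu_k\|_2^2$ by at most $2\zeta_t+\varepsilon$. Its maximizer
therefore satisfies
\[
\|\bu_t-\bnu_{k_t}\|_2^2\le10\varepsilon+4\zeta_t .
\]
Apply \eqref{eq:identity} with $\bnu=\bnu_{k_i}$ and $\bnu'=\bnu_{k_j}$, and bound the
remainder by the average of the two squared lengths. Together with \eqref{eq:scores},
this gives
\begin{equation}\label{eq:det}
|\wh B_{ij}-B_{ij}|\le11\varepsilon+3\zeta_i+3\zeta_j .
\end{equation}

We now bound $\varepsilon$. Lemmas \ref{lem:frob} and \ref{lem:Q} apply to the sample
$S$. Since $\|\bL\|_{\infty\to1}\le N\|\bL\|_2$ and
$\|\bD\|_{\infty\to1}\le\sqrt N\|\bD\|_2$, they give
\[
\rms\varepsilon\le Cm^{-2}(N^2v+N^2\lambda+N^{3/2}\phi)
\le C\beta^2(v+\lambda+\phi/\sqrt N).
\]

To bound $\zeta_t$, note that
$(\bZ\bxi_t)_k^2\le Z_{kk}\,\bxi_t\T\bZ\bxi_t$ by the Cauchy--Schwarz inequality. Also
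$\bZ\preceq\bI$, because $\bZ$ is symmetric and stochastic. Write
$\bxi_t=\bxi_t'+\bY_S\by_t$, where $\bxi_t'=(L_{lt})_{l\in S}$ has
$\Ex\|\bxi_t'\|_2^2\le2Nv^2$. Then
\[
m\zeta_t^2\le2\|\bxi_t'\|_2^2+2\by_t\T\bY_S\T\bZ\bY_S\by_t .
\]
The matrix $\bZ$ depends only on the objects in $S$, so $\by_t$ is independent of
$(\bZ,\bY_S)$. By \eqref{eq:groth}, the last quadratic form has conditional
expectation
\[
\langle\bY_S\bSig_{\delta_t}\bY_S\T,\bZ\rangle\le
\frac2m\|\bSig_{\delta_t}^{1/2}\bY_S\T\|_{\infty\to2}^2 .
\]
Now \eqref{eq:signed} yields
\[
\Ex\zeta_t^2\le\frac{4Nv^2}{m}+\frac{4(N\lambda+4\sqrt N\phi)^2}{m^2}
\le C\beta^2(v^2+\lambda^2+\phi^2/N).
\]
Substituting both bounds into \eqref{eq:det} proves \eqref{eq:entry}. Summing over
$i,j$ and using \eqref{eq:reduce} proves the second claim. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{cor}:}
Let $\bB'$ be obtained by replacing each row of $\wh\bB$ with its assigned center.
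Since $\bB$ has $K_0$ distinct rows,
$\|\bB'-\bB\|_2^2\le4c_0\|\wh\bB-\bB\|_2^2$. The numbers
$(\bmu_a-\bmu_b)\T\bmu_a$ and $(\bmu_a-\bmu_b)\T\bmu_b$ differ by at least $\Delta^2$
when $a\ne b$. Rows of $\bB$ from different clusters are therefore at distance at
least $\eta=\Delta^2\sqrt{n_0/2}$.

Call an object bad if its rows in $\bB'$ and $\bB$ are at distance at least $\eta/2$,
and good otherwise. The number $n_{\rm bad}$ of bad objects is at most
$16c_0\|\wh\bB-\bB\|_2^2/\eta^2$. Good objects from different clusters have different
centers. If $n_{\rm bad}<n_0$, then every cluster contains a good object. As there
are only $K_0$ centers, all good objects are then clustered correctly. If
$n_{\rm bad}\ge n_0$, then $N\le\beta n_{\rm bad}$. In both cases at most
$\beta n_{\rm bad}$ objects are misclustered. Now take expectations and apply
\eqref{eq:entry}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:two}}

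Let $\bZ_*$ attain $\alpha=\alpha_\rho$, and put
\[
\bA=\wh\bZ-\bZ_*,\qquad b^2=\tr\{(\bI-\wh\bZ)\bB^2\},\qquad
e=\max_{\bZ\in\mathcal Z_\rho}\|\bZ^{1/2}\bE\|_2 .
\]
Every $\bZ\in\mathcal Z_\rho$ satisfies $\bZ^2\preceq\bZ$ and
$(\bI-\bZ)^2\preceq\bI-\bZ$. Since $\bB$ and $\bE$ are symmetric, it follows that
\[
\|\bA\bB\|_2\le\alpha+b,\quad \|\bZ_*\bE\|_2\le e,\quad
\|\bE\bA\|_2\le2e,\quad \|\bB(\bI-\bZ_*)\|_2\le\alpha .
\]
Consequently,
\[
\tr(\bA\bB\bE)=\tr(\bA\bB\bZ_*\bE)+\tr\{\bE\bA\bB(\bI-\bZ_*)\}\le(b+3\alpha)e .
\]
The optimality of $\wh\bZ$ gives
\[
0\le\tr\{\bA(\bB+\bE)^2\}\le\alpha^2-b^2+2(b+3\alpha)e+e^2 .
\]
Thus $(b-e)^2\le(\alpha+3e)^2$, so $b\le\alpha+4e$ and
\begin{equation}\label{eq:oracle}
\|\wh\bB-\bB\|_2\le\|(\bI-\wh\bZ)\bB\|_2+\|\wh\bZ\bE\|_2\le\alpha+5e .
\end{equation}

We bound $e$ in two ways. First, $e\le\|\bE\|_2$, so Lemma \ref{lem:frob} gives
$\Ex e^2\le CN^2(v^2+\phi^2)$. Second, by the triangle inequality and
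\eqref{eq:groth},
\[
e\le\|\bL\|_2+\sqrt{2\rho}\,\|\bQ\|_{\infty\to2}+\sqrt\rho\,\|\bD\|_2 .
\]
Lemmas \ref{lem:frob} and \ref{lem:Q} and inequality \eqref{eq:phi} then give
\[
\Ex e^2\le CN^2\big(v^2+\rho\lambda\,\Ex\|\bY\|_\op^2\big).
\]
The risk bound follows from these two estimates, Lemma \ref{lem:Y} and
\eqref{eq:oracle}.

If the leverage is at most $\rho$, the projection onto the column space of $\bU$ lies
in $\mathcal Z_\rho$, so $\alpha_\rho=0$. In general, let $R=\max_a\|\bmu_a\|_2$,
which we may assume to be positive. Put $t=R^2/\rho$ and $\bZ=\bB(\bB+t\bI)^{-1}$.
Then $0\preceq\bZ\preceq\bI$ and $\bZ\preceq\bB/t$, so $\bZ\in\mathcal Z_\rho$.
Moreover, $\tr\{(\bI-\bZ)\bB^2\}\le t\tr\bB\le NR^4/\rho$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:three}}\label{app:lower}

\noindent{\bf Upper bounds.}
In both classes $v^2\le R^2\lambda$, and the estimator $\wh\bB=0$ has risk at most
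$N^2R^4$. This proves (a) when $R^2\le\lambda$. When $R^2>\lambda$ we have
$\lambda^2\le R^2\lambda$, and we use the better of the zero estimator and
Algorithm~1 with $n_0=\lceil N/\beta\rceil$.

For (b), Algorithm 2 with input $\rho$ has risk at most
$C\ell N^2(R^2\lambda+\rho P\lambda^2)$. Let $\rho'=R^2/(\lambda\sqrt{NP})$. If
$\rho'\le1$, then Algorithm 2 with input $\rho'$ has risk at most
\[
2NR^4/\rho'+C\ell N^2(R^2\lambda+\rho'P\lambda^2)\le C\ell N^2R^2\lambda\sqrt{P/N}.
\]
If $\rho'>1$, the third term in the minimum defining $\psi_2$ is at most twice the
second, so no further estimator is needed.

\medskip
For the lower bounds we use Assouad's method, one entry at a time. Suppose that two
equally likely hypotheses have Kullback--Leibler divergence at most $1/2$. By
Pinsker's inequality, every test between them errs with probability at least $1/4$.
Hence, if a parameter differs by $2x$ between them, every estimator misses it by at
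least $x$ with probability at least $1/4$.

\medskip
\noindent{\bf The linear term.}
Let $s=\min(R,\sqrt\lambda)$, $\bmu_1=R\be_1$ and $\bmu_2=(R-s)\be_1$, and let the
noise be $\mathcal N(0,\lambda\be_1\be_1\T)$. Fix $\lceil N/4\rceil$ objects in each
cluster. Give independent uniform labels to the remaining objects, of which there are
at least $N/4$. All these models lie in the class under consideration.

Changing one label gives divergence $s^2/(2\lambda)\le1/2$. If $i$ has a random label
and $j$ is fixed in cluster 1, then changing $\delta_i$ changes $B_{ij}$ by $Rs$.
Conditioning on the other labels shows that this entry has Bayes risk at least
$R^2s^2/16$. There are at least $N^2/16$ such entries, so both minimax risks are at
least
\begin{equation}\label{eq:low1}
cN^2\min\{R^4,R^2\lambda\}.
\end{equation}

\noindent{\bf The quadratic term.}
As in \cite{Ndaoud,CY}, we place a Gaussian prior on the means. Let $r$ and $d$ be
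integers with $1\le r\le N/16$ and $200r\le d\le P$, and put
\[
q=\Big\lceil\frac N{4r}\Big\rceil,\qquad
\gamma=\min\Big\{\lambda\sqrt{\frac d{48N}},\ \frac{R^2}{4r}\Big\}.
\]
Construct an $N\times r$ matrix $\bW$ as follows. Its \emph{fixed} rows are $q$ copies
of each of the $2r$ vectors $\pm\sqrt r\,\be_k$. Their number lies between $N/2$ and
$5N/8$. Divide the remaining \emph{free} rows into groups of size two or three, and
give each group an independent uniform vector in $\{\pm1\}^r$. Each row of $\bW$ has
squared length $r$, and each column has squared length $N$.

Let $\bGam$ be an independent $r\times d$ standard Gaussian matrix. On the first $d$
features, take $\bU=\sqrt{\gamma/d}\,\bW\bGam$ and independent
$\mathcal N(0,\lambda)$ noise. Set the other features to zero. The clusters correspond
to the distinct rows of $\bW$. Since $\bW\T\bW\succeq2qr\bI$, the leverage is at most
$1/(2q)\le2r/N$. When $r=1$ there are two clusters, each of size at least $N/4$. On
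the event $\Omega=\{\|\bGam\|_\op\le2\sqrt d\}$, all means have squared length at most
$4\gamma r\le R^2$. The inequality
$\Pr(\|\bGam\|_\op>\sqrt d+\sqrt r+x)\le e^{-x^2/2}$ from \cite{DS} gives
$\Pr(\Omega^c)\le0.01$.

Given $\bW$ alone, the first $d$ columns of $\bX$ are independent with law
$\mathcal N(0,\lambda\bI+\gamma\bW\bW\T/d)$. For centered Gaussian laws with
covariances $\bC,\bC'\succeq\lambda\bI$, the two divergences add up to
\[
\tfrac12\tr\{\bC^{-1}(\bC-\bC')\bC'^{-1}(\bC-\bC')\}\le\|\bC-\bC'\|_2^2/(2\lambda^2).
\]
Changing one sign of one group moves one column of $\bW$ by at most $\sqrt{12}$. It
therefore moves $\bW\bW\T$ by at most $\sqrt{48N}$ in Frobenius norm, and the
divergence between the two laws of $\bX$ is at most
$24\gamma^2N/(d\lambda^2)\le1/2$.

Let $i$ be free, and let $j$ be fixed with row $\pm\sqrt r\,\be_k$. Then
\[
\bar B_{ij}:=\Ex(B_{ij}\mid\bW)=\pm\gamma\sqrt r\,W_{ik},\qquad
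\Var(B_{ij}\mid\bW)\le2\gamma^2r^2/d .
\]
Conditioning on the other signs shows that any estimator has
$|\wh B_{ij}-\bar B_{ij}|\ge\gamma\sqrt r$ with probability at least $1/4$. By
Chebyshev's inequality, $|B_{ij}-\bar B_{ij}|>\gamma\sqrt r/2$ with probability at
most $8r/d\le0.04$. So with probability at least $1/5$, the event $\Omega$ occurs and
$|\wh B_{ij}-B_{ij}|\ge\gamma\sqrt r/2$. There are at least $3N^2/16$ such pairs
$(i,j)$. The largest risk among the models with $\bGam\in\Omega$ is therefore at least
\begin{equation}\label{eq:low2}
\Ex\big(\|\wh\bB-\bB\|_2^2\,\mathbb I_\Omega\big)\ge cN^2\gamma^2r
\ge cN^2\min\{rd\lambda^2/N,\ R^4/r\}.
\end{equation}

\noindent{\bf Choice of $r$ and $d$.}
For (a), let $d=\lfloor\phi^2/\lambda^2\rfloor$ and $r=1$. If $d\ge200$, the models
above lie in $\mathcal P_1$, and \eqref{eq:low2} is at least
$cN^2\min\{\phi^2/N,R^4\}$. Together with \eqref{eq:low1}, this gives $c\psi_1$. If
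$d<200$, then
$\min\{\phi^2/N,R^4\}\le200\min\{\lambda^2,R^4\}\le200\min\{R^2\lambda,R^4\}$, so
\eqref{eq:low1} suffices.

For (b), \eqref{eq:low1} suffices if $P<200$, because then $\sqrt{P/N}\le4$.
Otherwise put
\[
d=P,\quad r_0=\max\{1,\lfloor\rho N/200\rfloor\},\quad
r_*=\frac{R^2}{\lambda}\sqrt{\frac NP},\quad r=\min\{r_0,\lceil r_*\rceil\}.
\]
These values are admissible. The models lie in $\mathcal P_2$, since $2r/N\le\rho$ and
$\kappa=\lambda\sqrt{2P}$. We have $r\ge\min\{\rho N/400,r_*\}$ and
$r\le2\max\{1,r_*\}$. Hence \eqref{eq:low2} is at least
\[
cN^2\min\big\{R^4,\ R^2\lambda\sqrt{P/N},\ \rho P\lambda^2\big\}.
\]
Together with \eqref{eq:low1}, this gives $c\psi_2$. \hfill$\Box$

\medskip
\noindent{\bf An example with separated clusters.}
Assign labels as for the linear term, and code them as $s_i=\pm1$. Let
${\bf f}_i=t_i\sqrt{1+1/P}\,{\bf 1}_P$, where the $t_i$ are conditionally independent
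signs with $\Ex(t_i\mid s_i)=s_i(1+1/P)^{-1/2}$. The cluster means are
$\pm{\bf 1}_P$. Direct calculation gives $\lambda=1$, $\tau_P^2=P$ and
$\kappa_P^2=4P$, so the features are weakly dependent in the sense of \cite{RJS}. Each
random $s_i$ has posterior variance $1/(P+1)$, and $\Theta_{ij}=s_i$ whenever $j$ is
fixed with $s_j=1$. Every estimator of $\bTheta$ based on $\bX$ therefore has Bayes
risk at least $N^2/\{16(P+1)\}$.

\end{document}
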